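# Cache-Oblivious Persistent Arrays: A Log-Star Trade-off Between Space and Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially persistent array with $U$ cells keeps all versions created by its $V$ writes. The cache-oblivious construction of Ondráček and Mička uses $O(U+V\log U)$ space, and its bound for persistent reads replaces the block size $B$ by less than $B^{0.631}$. We study how far these two bounds can be improved together.

For every constant $k$, we give a persistent array in space $O(U+V\log^{(k)}U)$, where $\log^{(k)}$ is the $k$-times iterated logarithm. Reading $w$ consecutive cells of any version accesses $O(w/B+\log_B U)$ blocks. In linear space, the same bound holds up to a factor of $O((\log^*U)^2)$. Writes take amortized polylogarithmic time, but unlike the earlier write bounds, ours does not improve with $B$.

We also prove that the iterated logarithm cannot be removed if values are indivisible. There is a sequence of at most $U$ writes such that, whenever it is stored in $sU$ words, reading $B$ consecutive cells of some version requires $\frac13(\log^*U-\log^*s)-O(1)$ blocks for some $B\ge\sqrt U$. For $B\ge\sqrt U$, the upper and lower bounds match up to a constant factor once $s$ exceeds a threshold of $2^{O(\log^*U)}$.

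## Introduction

In the *cache-oblivious model* of Frigo et al. [7], memory is divided into blocks of $B$ words and a cache holds $M/B$ of them. The I/O complexity of an algorithm is the number of blocks it loads under optimal replacement. The algorithm knows neither $M$ nor $B$, so one memory layout has to serve all block sizes.

A *partially persistent array* allows writes to its present version and reads from all versions. Any data structure stored in it becomes partially persistent. This is most useful for a cache-oblivious structure if cells that were close in the array remain close in the stored history. We call the set of blocks accessed when reading $w$ consecutive cells of one version the *footprint* of that range. In an ordinary array it has $O(w/B+1)$ blocks.

Davoodi et al. [5] designed the first cache-oblivious persistent array. For any fixed $0<\varepsilon<1$, its footprints have
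$$O\bigl(w/B^{(1-\varepsilon)/\log 3}+\log_BU\bigr)$$
blocks, and it uses $O(U^{\log 3}+V\log U)$ space. Ondráček and Mička [9] developed their CORoBTS data structure in order to lower the space to $O(U+V\log U)$ with the same footprints. We are not aware of a better published bound for either quantity.

More is known about persistent dictionaries, where the cost of a range query is compared with the number of keys it reports. The multiversion B-tree [3] has linear size but needs to know $B$. Twigg [12] gave a cache-oblivious structure of linear size with a query bound that holds on average over ranges. Afshani, Hamilton and Zeh [1] proved that optimal worst-case cache-oblivious queries need superlinear space. Afshani and Zeh [2] raised the bound for the underlying three-sided reporting problem to $\Omega(N\log^\varepsilon N)$. Our first theorem shows that arrays need much less.

Throughout, $U\ge16$ is a fixed power of two, $2\le B\le U$, and words have $\Omega(\log(U+V))$ bits. Logarithms are binary, and $\log^*y$ is the least $k\ge0$ with $\log^{(k)}y\le1$.

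**Theorem 1 (upper bound).** For all integers $1\le k,\lambda\le\log^*U$, there is a deterministic cache-oblivious partially persistent array with the following properties:

- (a) It occupies $O\bigl(U+V\cdot(1+4/\lambda)^k\cdot(1+\log^{(k)}U)\bigr)$ words.
- (b) The footprint of any $w$ consecutive cells of any version has $O\bigl(k\cdot(\lambda w/B+\log_BU)\bigr)$ blocks.
- (c) Present reads use an ordinary array. After $O(U)$ initialization, a write takes amortized time $\log^{O(1)}U$.

Two choices of the parameters compare with the earlier work as follows.

| | Space | Footprint |
|---|---|---|
| [5] | $O(U^{\log 3}+V\log U)$ | $O(w/B^{(1-\varepsilon)/\log 3}+\log_BU)$ |
| [9] | $O(U+V\log U)$ | $O(w/B^{(1-\varepsilon)/\log 3}+\log_BU)$ |
| constant $k$, $\lambda=1$ | $O(U+V\log^{(k)}U)$ | $O(w/B+\log_BU)$ |
| $k=\lambda=\log^*U$ | $O(U+V)$ | $O((\log^*U)^2\,w/B+\log^*U\cdot\log_BU)$ |

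The improvement concerns space and reads. Our bound of $\log^{O(1)}U$ transfers per write is weaker than those of [5, 9] when the writes are sequential and $B$ is large.

For the lower bound we assume that values are *indivisible*. This means that a word holds at most one value and a read has to access a word holding the value it returns. Values may be copied freely, and finding them is free.

**Theorem 2 (lower bound).** There is a sequence of at most $U$ writes with the following property. Suppose its values are indivisible and are stored in at most $sU$ words, where $s\ge1$. Then there are a block size $B\in[\sqrt U,U]$ and a version whose first $B$ cells cannot be read from fewer than
$$\tfrac13(\log^*U-\log^*s)-O(1)$$
blocks.

For these block sizes $\log_BU\le2$. Hence, for indivisible values and $s(U)\ge1$, footprints of size $O(w/B+\log_BU)$ are possible in space $O(U+V\cdot s(U))$ **if and only if** $s(U)=\Omega(\log^{(k)}U)$ for some constant $k$. The theorems also match when the overhead is not constant.

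**Corollary 3 (tight trade-off).** Let $L(U,s)$ be the least $L$ such that every sequence of at most $U$ writes of indivisible values can be stored in $sU$ words with the following guarantee: for all $B\in[\sqrt U,U]$, any $B$ consecutive cells of a version have a footprint of at most $L$ blocks. There is a constant $c$ such that for $s\ge c\cdot25^{\log^*U}$,
$$L(U,s)=\Theta\bigl(\max(1,\ \log^*U-\log^*s)\bigr).$$

The construction builds on several known ideas. Cutting a space-time rectangle when it contains too many writes for its width comes from [5]. Paying for copies by updates is standard in multiversion structures [3, 12]. We also use interval trees [6], partial rebuilding [10], and the combination of the van Emde Boas layout [11] with a packed-memory array, as in [4, 9]. Like the proofs in [1, 2], our lower bound counts the copies forced by queries of many sizes.

## 1 Overview

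**Terminology.** Cells are numbered from $0$, and version $t$ is the array after $t$ writes. A *record* consists of a cell, a value and a *lifetime*, which is an interval of versions in which the cell holds that value. Records of one cell have disjoint lifetimes. A record *covers* the point $(x,t)$ if its cell is $x$ and its lifetime contains $t$. An interval of cells is *dyadic* if it has the form $[a2^j,(a+1)2^j)$.

**Rectangle Trees.** We store copies of records in the leaves of a binary tree of nested rectangles. Section 2 lays out such a tree so that any subtree with $n$ copies, together with its ancestors, occupies $O(n/B+\log_BU)$ blocks. It then suffices to confine the reads of $w$ consecutive cells to a few subtrees with about $w$ copies each.

**Recursion on Versions.** Copying the whole width of a rectangle at every time cut costs a logarithmic factor in space. We group up to logarithmically many cuts and copy only at the two outer boundaries of the group. The remaining records that cross its cuts form a smaller instance, in which only logarithmically many versions matter.

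After $k$ such steps, only $O(1+\log^{(k)}U)$ versions matter and we can store all of them. At each step, the reads of a dyadic range share a single subinstance at least as wide as the range. The costs of the steps therefore add up instead of multiplying. We describe this in Section 3 and add writes in Section 4.

**Lower Bound.** In Section 5, groups of cells of geometrically growing sizes are rewritten at geometrically decreasing rates. A block used by few versions can serve a slowly changing group only through extra copies. A block used by many versions has no room for many groups. This forces a read to use blocks of many different popularities.

## 2 Rectangle Trees in the van Emde Boas Layout

A *rectangle tree* is an ordered binary tree in which each vertex has a rectangle, that is, an interval of cells times an interval of versions. A rectangle is always understood to be intersected with that of the parent. Each leaf is either empty or holds a copy of one record. The *size* of a vertex, or of its subtree, is the number of copies in the subtree.

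The *search* for $(x,t)$ is a left-to-right depth-first search that enters only vertices whose rectangles contain $(x,t)$. It ends at the first copy that covers $(x,t)$. We will search only for points covered by some record.

We store only the *essential* vertices, which are the non-empty leaves and the vertices with two children of positive size. Each essential inner vertex keeps the pointers to and the rectangles of its two topmost essential proper descendants. A subtree of size $n$ has at most $2n$ essential vertices. Since rectangles are nested, a search in the stored tree enters exactly the essential vertices entered by the original search.

Our trees have height $O(\log U)$. We embed the original tree in a complete binary tree whose height $H\ge\log U$ is a power of two and is $O(\log U)$. The *van Emde Boas order* cuts the complete tree at half its height. It lists the top tree and then the bottom trees from left to right, each recursively. The trees appearing in this recursion are called *decomposition subtrees*.

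We store the essential vertices in this order. Gaps are allowed, provided that any $n$ consecutive stored vertices lie within $O(n)$ consecutive words. The next lemma adapts the description of a subtree in memory from [9].

**Lemma 4 (subtree and its ancestors).** If a vertex $v$ has size $n$, the essential vertices in its subtree and among its ancestors occupy $O(n/B+\log_BU)$ blocks.

*Proof.* Let $g$ be the largest power of two with $g\le\log B$. A decomposition subtree of height $g$ has fewer than $B$ vertices and is contiguous in the order, so it occupies $O(1)$ blocks. The path from the root to $v$ meets at most $H/g=O(\log_BU)$ such subtrees. Let $d(v)$ be the depth of $v$, and let $d_0$ be the least multiple of $g$ greater than $d(v)$. The last subtree on the path contains all descendants of $v$ of depth less than $d_0$.

While $d_i<H$, let $a_i$ be the largest power of two dividing $d_i$, and set $d_{i+1}=d_i+a_i$. We have $a_0\ge g$ and $a_{i+1}\ge2a_i$. Thus there are at most $\log(H/g)$ steps, and $d_i-a_i\le d_0-a_0\le d(v)$.

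It follows that $v$ lies in the top tree of a decomposition subtree spanning the depths $[d_i-a_i,d_i+a_i)$. The descendants of $v$ at depths $[d_i,d_{i+1})$ fill consecutive bottom trees of this subtree, so they are contiguous in the order. All these runs together contain at most $2n$ essential vertices and occupy $O(n/B+\log(H/g))$ blocks. ∎

## 3 The Static Data Structure

An *instance* consists of a dyadic interval $I_0$, a non-empty set of versions called *pivots*, and a set of records with cells in $I_0$. The lifetime of every record must contain a pivot.

Fix $k$ and $\lambda$. Instances belong to *tiers* $0,\dots,k$, and an instance of tier $i$ has at most $T_i$ pivots, where
$$T_0=U,\qquad T_{i+1}=\lfloor\log T_i\rfloor+1.$$
Since $\log(y+3)+1\le\log y+3$ for $y\ge1$, induction gives $T_i\le\log^{(i)}U+3$ for $i\le k$. We further define
$$\sigma_k=T_k,\qquad \theta_i=\frac{\lambda}{\sigma_{i+1}},\qquad \sigma_i=\sigma_{i+1}+\frac4{\theta_i}=\Bigl(1+\frac4\lambda\Bigr)\sigma_{i+1}.$$
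The number $\sigma_i$ will bound the average number of copies per record in tier $i$. When discussing a tier $i<k$, we write $\theta=\theta_i$ and $m=T_{i+1}$. Note that $\theta\le\lambda$.

### 3.1 The pivot tree

Consider an instance of tier $i<k$. Arrange its pivots in a balanced binary search tree with at most $m$ levels, and add external nodes in place of the missing children. We speak of *nodes* in this tree and of *vertices* in rectangle trees.

Each node $u$ has a *window* $W(u)=[\alpha_u,\beta_u)$. The window of the root is the whole time axis. A node with pivot $z$ gives the windows $[\alpha_u,z)$ and $[z,\beta_u)$ to its children.

As in an interval tree, a record is *owned* by the topmost node whose pivot lies in its lifetime. Among the records with cells in $I$, let $\mathrm{own}(K,I)$ be those owned by a node of the set $K$. Let $\mathrm{sub}(u,I)$ be those owned in the subtree of $u$.

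**Observation 5 (records and windows).**

- (a) A record owned in the subtree of $u$ has its lifetime inside $W(u)$.
- (b) If the lifetime of any other record meets $W(u)$, it contains $\alpha_u$ or $\beta_u$.

Indeed, the finite endpoints of $W(u)$ are pivots of proper ancestors of $u$. The pivots strictly between the endpoints are exactly those in the subtree of $u$.

### 3.2 The plan

A *state* is a triple $S=(I,r,K)$. Here $I$ is a dyadic interval, $r$ is a node, and $K$ is either empty or a connected set of at most $m$ internal nodes with topmost node $r$.

The *frontier* of $S$ is $\{r\}$ if $K=\emptyset$. Otherwise it consists of the children of nodes of $K$ that lie outside $K$. The windows of the frontier nodes partition $W(r)$. The set $\mathrm{sub}(r,I)$ is the disjoint union of $\mathrm{own}(K,I)$ and the sets $\mathrm{sub}(u,I)$ of the frontier nodes $u$.

A *plan* is a tree of states that starts at $(I_0,\text{root},\emptyset)$. Each state performs one of four actions. The *greedy rule* chooses the first one that applies:

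1. **Close**, if $|K|=m$ or $|\mathrm{own}(K,I)|\ge\theta|I|$. The successors are $(I,u,\emptyset)$ for all frontier nodes $u$.
2. **Extend by $v$**, if $v$ is a frontier node with $|\mathrm{sub}(v,I)|\ge\theta|I|$. The successor is $(I,r,K\cup\{v\})$.
3. **Halve**, if $|I|>1$. The successors are $(I',r,K)$ for the two halves $I'$ of $I$.
4. **Stop**, if $|I|=1$.

A closing state has $K\ne\emptyset$, so closing moves down the pivot tree and the plan is finite. To allow insertions later, we relax the priorities of the actions. A plan is *valid* if every action satisfies its own condition above and the following two invariants hold.

- **Ownership invariant:** A state that does not close has $|K|<m$ and $|\mathrm{own}(K,I)|<2\theta|I|$.
- **Frontier invariant:** A state that halves or stops has $|\mathrm{sub}(u,I)|<2\theta|I|$ for every frontier node $u$.

The greedy plan satisfies both invariants even with $\theta$ in place of $2\theta$. The rest of this section applies to arbitrary valid plans.

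The rectangle of a state is $I\times W(r)$. Unless the state stops, the rectangles of its successors partition it. The states whose rectangles contain $(x,t)$ therefore form a path ending in a stopping state. We call it the *trace* of $(x,t)$.

Cutting a trace after every closing state divides it into *phases*. Every phase begins with $K=\emptyset$. A trace has at most $\log U$ halvings, $m$ extensions and $m$ closings.

### 3.3 Building the rectangle tree

We use three kinds of parts:

- The *row* $R(I,z)$ is a complete binary tree over the cells of $I$. The rectangle of each vertex is restricted to the cells below it. Leaf $x$ holds the record of the instance that covers $(x,z)$, if there is one. For infinite $z$, all leaves are empty.
- A *bucket* is a balanced tree holding a given set of records. All its vertices have the same rectangle.
- A *join* places two trees under a new vertex, or three trees under two new vertices, keeping their order.

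**Tier $k$.** Take the row $R(I_0,z)$ for every pivot $z$. Its time range is the open interval between the pivots preceding and following $z$, unbounded where there is no such pivot. Combine the rows in order by a balanced tree. Each vertex of this tree has the union of the time ranges below it.

**Tier $i<k$.** A closing state $(I,r,K)$ defines a *subinstance* of tier $i+1$. It consists of the interval $I$, the pivots of $K$ and the records $\mathrm{own}(K,I)$.

For every state $S=(I,r,K)$ we define a tree $A(S)$ with rectangle $I\times W(r)$. For each of its frontier nodes $u$ we define a tree $D(S,u)$ with rectangle $I\times W(u)$. If $S=(I,r,\emptyset)$ begins a phase, we let $C(I,r)$ be the join of $D(S,r)$ and $A(S)$, **in this order**, with rectangle $I\times W(r)$. In the following definition, $S'$ and $S''$ denote successors of $S$.

| Action of $S$ | $A(S)$ | $D(S,u)$ |
|---|---|---|
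| close | join of $R(I,\alpha_r)$, $R(I,\beta_r)$ and the tree of the subinstance | $C(I,u)$ |
| extend by $v$ | $A(S')$ | $D(S',u)$ if $u\ne v$; otherwise the join of $D(S',v_1)$ and $D(S',v_2)$ for the children $v_1,v_2$ of $v$ |
| halve | join of $A(S')$ and $A(S'')$ | join of $D(S',u)$ and $D(S'',u)$ |
| stop | bucket of $\mathrm{own}(K,I)$ | bucket of $\mathrm{sub}(u,I)$ |

The tree of the instance is $C(I_0,\text{root})$. We call the two rows of a closing state its *boundary rows*.

Along a branch, the interval of cells is halved at most $\log U$ times over all tiers. Tier $i$ contributes $O(T_{i+1})$ other vertices outside buckets, and a bucket has fewer than $2\lambda$ records. The height is therefore $O(\log U)$, as Section 2 requires.

### 3.4 Size

**Lemma 6 (total size).** The tree of an instance of tier $i$ with $n$ records has size at most $\sigma_in$. For $i<k$ and every state $S=(I,r,K)$, each tree $D(S,u)$ has size at most $\sigma_i|\mathrm{sub}(u,I)|$.

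*Proof.* We use downward induction on $i$. In tier $k$, a record appears at most once in each of at most $T_k$ rows.

Let $i<k$. A tree $D(S,u)$ is assembled from buckets and trees $C(J,v)$. The record sets of these buckets and the sets $\mathrm{sub}(v,J)$ are disjoint subsets of $\mathrm{sub}(u,I)$. For both claims it thus suffices to bound the size of a tree $C(I,r)$ by $\sigma_in$, where now $n=|\mathrm{sub}(r,I)|$.

Consider the part of the plan starting at $(I,r,\emptyset)$. It sends each of the $n$ records to exactly one bucket or subinstance. These have total size at most $\sigma_{i+1}n$. It remains to count the leaves of boundary rows, of which a closing state with interval $J$ has $2|J|$.

The closing states with $|\mathrm{own}(K,J)|\ge\theta|J|$ have disjoint subinstances. Their widths $|J|$ sum to at most $n/\theta$.

The other closing states have $|K|=m$. Fix a cell $x$ and a node $v$ with pivot $z$. Consider a state with $x$ in its interval that extends by $v$ or has $v\in K$. It lies on the trace of $(x,z)$. On that trace, at most one state extends by $v$. At most one closing state has $v\in K$, and it comes after the extension. Counting the pairs $(x,v)$ gives
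$$m\sum_{\substack{\text{closing states}\\ |K|=m}}|J|\ \le\sum_{\text{extending states}}|J|\ \le\ \frac1\theta\sum_{\text{extending states}}|\mathrm{sub}(v,J)|\ \le\ \frac{mn}{\theta},$$
where $v$ denotes the node added by the state. The last inequality holds because a record is counted only for nodes $v$ on the path from the root to its owner, and at most once for each of them.

The boundary rows thus have at most $4n/\theta$ leaves, including the empty ones. The total size is at most $(\sigma_{i+1}+4/\theta)n=\sigma_in$. ∎

**Lemma 7 (local size).** If a state $S=(I,r,K)$ halves or stops, then $A(S)$ and every $D(S,u)$ have size at most $10\lambda|I|$.

*Proof.* By Lemma 6 and the frontier invariant, $D(S,u)$ has size at most $2\theta\sigma_i|I|=2(\lambda+4)|I|\le10\lambda|I|$.

For $A(S)$, follow every path of the plan from $S$ to its first closing or stopping state. The intervals $J$ of these states partition $I$, and $A(S)$ is assembled from their $A$-trees. A stopping state contributes fewer than $2\theta\le2\lambda$ copies.

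Consider a closing state $(J,r,K')$ among them. Let $S^*$ be the last halving state before it. This is $S$ or a later state, and its interval has length $2|J|$. There are two cases:

- If $S^*$ is the immediate predecessor, its ownership invariant gives $|\mathrm{own}(K',J)|<4\theta|J|$.
- Otherwise, the predecessor extends by a node $v$ in the subtree of a frontier node of $S^*$. The ownership invariant of the predecessor and the frontier invariant of $S^*$ give $|\mathrm{own}(K',J)|<2\theta|J|+4\theta|J|$.

By Lemma 6, the two rows and the subinstance have total size at most $2|J|+6\theta\sigma_{i+1}|J|\le8\lambda|J|$. Summing over $J$ proves the claim. ∎

### 3.5 Searching

**Lemma 8 (search).** Suppose a record $e$ of an instance covers $(x,t)$. Then the search for $(x,t)$ finds $e$. In a tier $i<k$, it enters the $A$-trees of at most the last two phases of the trace. It enters a subinstance only if that subinstance contains $e$.

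*Proof.* In tier $k$, the lifetime of $e$ contains both $t$ and a pivot. It therefore contains the largest pivot at most $t$ or the smallest pivot at least $t$. The row of that pivot holds $e$, and its time range contains $t$.

Let $i<k$. In each tree $C(I,r)$ the search enters the $D$-tree first. It thus follows the whole trace to its stopping state $(\{x\},r,K)$ and examines the bucket of the frontier node whose window contains $t$. It then backtracks and tries the $A$-trees of the phases, beginning with the last phase. In each of them, a single path leads to $A(S)$ for the final state $S$ of that phase.

Suppose $e\in\mathrm{sub}(r,\{x\})$. By Observation 5(a), $e$ is in the first bucket examined or in the bucket of $\mathrm{own}(K,\{x\})$. The search ends in the last phase.

Otherwise $r$ is not the root, so there is a previous phase. Let $(I',r',K')$ be its closing state. If $e\notin\mathrm{sub}(r',I')$, then $e$ is in a boundary row of this state by Observation 5(b). It is found before the subinstance is entered.

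Finally, suppose $e\in\mathrm{sub}(r',I')$. The only frontier node whose window contains $t$ is $r$, and $e$ is not owned in its subtree. Observation 5(a) therefore gives $e\in\mathrm{own}(K',I')$. So $e$ belongs to the subinstance, where the search succeeds by induction. ∎

**Lemma 9 (locality).** Consider an instance of tier $i$, a dyadic interval $Q\subseteq I_0$ and a version $t$. We can mark at most $4(k-i)+2$ vertices, each of size at most $10\lambda|Q|$, with the following property. The searches for all covered points $(x,t)$ with $x\in Q$ stay within the subtrees of the marked vertices and their ancestors.

*Proof.* In tier $k$, at most two rows have $t$ in their time range. In each of them, mark the vertex whose interval is $Q$.

Let $i<k$. The traces of all points of $Q\times\{t\}$ agree up to a state $S=(Q,r,K)$ that halves or stops. Let $u$ be its frontier node with $t\in W(u)$. Mark the roots of $A(S)$ and $D(S,u)$. Their sizes are bounded by Lemma 7. The trees of all later phases of these traces lie inside $D(S,u)$. The two marks thus account for everything a search does before it backtracks out of the phase of $S$.

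If that phase is the first one, we are done. Otherwise, let $S^-$ be the closing state of the preceding phase. It is common to all the traces, and its interval contains $Q$. By Lemma 8, no search enters the $A$-tree of a still earlier phase.

Mark the vertex with interval $Q$ in each boundary row of $S^-$. Both have size at most $|Q|$. By Lemma 8, the searches that enter the subinstance of $S^-$ are for points covered in that subinstance. Induction accounts for them with at most $4(k-i-1)+2$ further marks. ∎

Combining Lemmas 4, 6, 8 and 9 gives the static result.

**Theorem 10 (static complexity).** An instance of tier $0$ with $n\ge1$ records can be stored in $O(\sigma_0n)$ words. For any choice of valid plans, any dyadic $Q$ and any version $t$, the searches for the covered points of $Q\times\{t\}$ succeed and together access $O(k\cdot(\lambda|Q|/B+\log_BU))$ blocks.

The bound includes the search stack, which takes $O(\log U)$ consecutive words and hence $O(\log_BU)$ blocks.

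## 4 Application in Persistent Array

We first support insertions of records with a polylogarithmic space overhead. We then use this structure only for a short recent part of the history, so that it takes $O(U)$ space.

### 4.1 Inserting records

A *packed-memory array* (PMA) [4, 8] keeps a sequence of $n$ items in order in $O(n)$ space. Any $j$ consecutive items lie in $O(j)$ consecutive cells. Inserting or deleting an item at a given place takes amortized time $O(\log^2n)$.

**Lemma 11 (insertion).** Let $k=\lambda=1$. Consider an initially empty instance of tier $0$ on all $U$ cells, whose pivots are $U$ consecutive versions. The stored tree of a valid plan can be maintained under up to $U$ insertions of records in amortized time $\log^{O(1)}U$. After $n\ge1$ insertions it uses at most $n\log^{c_0}U$ words, for an absolute constant $c_0$.

*Proof.* Here $m=\log U+1$ and $\theta=1/m$. As $2\theta\le1$, all buckets of a valid plan are empty. Every copy therefore sits in a row, and the plan alone determines the shape of the rectangle tree.

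*Representation.* The pivot tree is computed arithmetically. Call a state *empty* if $\mathrm{sub}(r,I)=\emptyset$. An empty state cannot extend. It cannot close either, since $|K|=m$ occurs only directly after an extension. So empty states only halve or stop and produce no copies, and we leave them implicit. Every other state lies on the trace of the first point of some record, so there are $O(n\log U)$ of them.

We keep the following auxiliary data in balanced search trees, which reads never access:

- the non-empty states, and all non-empty sets $\mathrm{own}(\{u\},I)$ and $\mathrm{sub}(u,I)$;
- the records and the leaves of boundary rows, including empty leaves, ordered by cell and time;
- the vertices of positive size in the rectangle tree.

By Lemma 6 and its proof, these take $n\log^{O(1)}U$ space.

The essential vertices are kept in a PMA in the van Emde Boas order. Each also stores a parent pointer and its position in the complete binary tree, which is a string of $O(\log U)$ bits. A position can be located by binary search in polylogarithmic time. When the PMA moves a vertex, its incident pointers are repaired in constant time. Adding or removing a copy adds or removes at most two essential vertices, so it takes amortized polylogarithmic time.

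*Insertion.* A new record $e$ cannot falsify the condition of any action. It can violate an invariant only in states with $e\in\mathrm{sub}(r,I)$, and these lie on the trace of its first point. We check this trace.

If no invariant is violated, we add $e$ to the appropriate rows of its subinstance, of which there are at most $m$. Otherwise, let $S=(I,r,K)$ be the first violating state. We rerun the greedy rule from $S$ and rebuild $A(S)$ and all trees $D(S,u)$. The positions of their roots do not change.

In both cases we then fill the empty leaves of boundary rows that $e$ covers. Each such leaf is filled once, so we charge this work to its creation.

*Amortization.* We claim that $|\mathrm{sub}(r,I)|=O(|I|)$ for the violating state $S$. If $I$ is the whole array, this follows from $n\le U$. Otherwise, the last halving state before $S$ has width $2|I|$ and satisfies both invariants. It has at most $m$ frontier nodes, so its set $\mathrm{sub}$ has fewer than $(m+1)\cdot4\theta|I|\le8|I|$ records. This set contains $\mathrm{sub}(r,I)$.

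The tree $A(S)$ has at most $2|I|$ leaves in boundary rows and at most $m|\mathrm{sub}(r,I)|$ other copies. The proof of Lemma 6 bounds the trees $D(S,u)$. Both before and after rebuilding, all these trees have $O(m|I|)$ copies and boundary-row leaves. The rebuild thus takes time $|I|\log^{O(1)}U$.

When the greedy rule chose the action of $S$, the quantity that now violates an invariant was below $\theta|I|$. It is now at least $2\theta|I|$. Hence more than $|I|/m$ insertions have had $S$ on their trace in the meantime. It suffices for each insertion to leave a polylogarithmic credit on each of the $O(\log U)$ states of its trace. ∎

### 4.2 The persistent array

*Proof of Theorem 1.* A *period* is an interval of versions $[t_0,t_1]$ with $t_1-t_0\le U$. We represent it by two parts:

- a snapshot of version $t_1$, which also gives the time of the last write to each cell, or $0$ if there was none;
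- the tree of the records overwritten by writes $t_0+1,\dots,t_1$, with lifetimes restricted to versions at least $t_0$ and with pivots $t_0,\dots,t_0+U-1$.

To read cell $x$ in a version $t\in[t_0,t_1]$, we first look at the snapshot. If its last write to $x$ happened at time at most $t$, it holds the answer. Otherwise a record of the tree covers $(x,t)$, and we search for it.

*Organization.* Divide the history into *epochs* of $U$ writes. Each finished epoch is one period, stored statically with parameters $k$ and $\lambda$ in a slot of fixed size $O(\sigma_0U)$. The unfinished epoch consists of two periods:

- a static period up to the last *flush*, stored at the end of the memory in use;
- a period since that flush, maintained by Lemma 11, whose snapshot is the present array.

The period containing a version is thus found in constant time. A write inserts the overwritten record, appends it to a log of the unfinished epoch, and updates the present array.

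We flush after every $\max(1,\lfloor U/\log^{c_0}U\rfloor)$ writes and at the end of each epoch. A flush rebuilds the static period from the log and the present array, and it empties the structure of Lemma 11. That structure therefore always fits in $O(U)$ words.

*Static rebuilding.* We run the greedy rule depth-first, skip empty states and keep only essential vertices. Each record is in one work list at a time. Rows are filled from a single index of all records, sorted by cell and time. Each record is labelled with the deepest tier on the recursion stack whose instance contains it, which tells us whether it belongs in a row. Finally, we sort the essential vertices by their van Emde Boas positions.

For $n\le U$ records, this needs $O(U+\sigma_0n)$ space. It takes time $U\log^{O(1)}U$, because $\sigma_0\le5^{\log^*U}(\log U+3)=\log^{O(1)}U$. The amortized cost of flushing is thus polylogarithmic, which proves (c).

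*Space and footprints.* The static periods contain at most $V$ records in total. The space is therefore $O(U+\sigma_0V)$, and $\sigma_0=(1+4/\lambda)^kT_k$ gives (a).

Any $w$ consecutive cells are contained in at most two dyadic intervals of length less than $2w$. Reading them accesses $O(w/B+1)$ blocks of one snapshot. Theorem 10 bounds the blocks of the tree, which proves (b). ∎

As in [5], a bound on footprints extends to arbitrary sequences of reads.

**Corollary 12 (read I/O).** Let $\Lambda=O(k(\lambda+\log_BU))$ be the bound of Theorem 1(b) for $w=B$, and let $M\ge\Lambda B$. Suppose a sequence of reads costs $T(M',B)$ transfers on an ordinary array with an initially empty cache of size $M'$. On any one version of the persistent array, it costs $O(\Lambda\cdot T(M/\Lambda,B))$ transfers.

*Proof.* Follow the ordinary execution with cache size $M/\Lambda$. Whenever it holds a block, keep the footprint of that block in the real cache. ∎

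For constant $k$ and $\lambda$, we get $\Lambda=O(\log_BU)$. This is the same factor as in [5, 9], but the block size is no longer reduced.

## 5 Lower Bound

### 5.1 The sequence of writes

Let $h=\lfloor(\log U)/4\rfloor$ and $N=2^h$. Let $b$ be the largest power of two with $hNb\le U$. Then $U<2hNb$, and $2h\le N\le U^{1/4}$ implies $b>\sqrt U$.

For $0\le i<h$, *group* $i$ consists of the cells $[2^ib,2^{i+1}b)$. The writes form $N$ *rounds*, numbered from $0$. In round $\tau$, we overwrite every group $i$ such that $2^i$ divides $\tau$. All written values are distinct. We consider only the versions at the ends of rounds.

Each group receives $Nb$ values, so there are $hNb\le U$ writes. A value of group $i$ is current in exactly $2^i$ rounds. Groups $0,\dots,j$ lie within the first $B_j=2^{j+1}b$ cells, and $\sqrt U\le B_j\le U$.

### 5.2 Popularity of blocks

Fix a memory of at most $sU$ words that stores these values. Let $L\ge1$ be the least integer with the following property: for every $j<h$ and every round, some $L$ blocks of size $B_j$ contain copies of all current values of groups $0,\dots,j$. Define
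$$q=2L+1,\qquad a=128\,qL\lceil s\rceil,\qquad \ell_1=1,\qquad \ell_{p+1}=a\cdot2^{\ell_p}.$$

**Lemma 13 (tower bound).** We have $\ell_q>h/2$.

*Proof.* Suppose that $\ell_q\le h/2$.

*Choice of the block size.* For $j\in\{\lfloor h/2\rfloor,\dots,h-1\}$ and $1\le p\le q$, let $G_p$ be the set of groups $j-\ell_p+1,\dots,j$. Let $c_p$ be the number of stored copies of their values.

If $j$ is chosen uniformly, a given group belongs to $G_p$ with probability at most $2\ell_p/h$. There are fewer than $2shNb$ copies in total. The expectation of $\sum_pc_p/\ell_p$ is therefore at most $4qsNb$. We can thus fix $j$ so that
$$c_p\le4qs\,\ell_pNb\qquad\text{for all }p.\tag{1}$$
From now on, blocks have size $B_j$.

*Weights.* For each round, choose at most $L$ blocks as in the definition of $L$. The *popularity* $n(\beta)$ of a block $\beta$ is the number of rounds that choose it. Thus
$$\sum_\beta n(\beta)\le LN.\tag{2}$$

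In each round, every current value of a group $i\le j$ sends weight $1/(2^ib)$ to one of its copies in the blocks chosen for that round. Each group then sends weight $1$ per round. Over all rounds, a copy of a value of group $i$ in block $\beta$ receives at most
$$\frac{\min(n(\beta),2^i)}{2^ib}.\tag{3}$$

Fix $p$ and write $\ell=\ell_p$. We count only the weight sent by the groups of $G_p$, which is $\ell N$ in total. We distinguish three kinds of blocks.

- *Rare blocks* have $n(\beta)\le2^{j-\ell}/(16qs)$. The groups of $G_p$ have $i>j-\ell$, so by (3) each of their copies in a rare block receives at most $1/(16qsb)$. By (1), the rare blocks receive at most $\ell N/4$ together.
- *Popular blocks* have $n(\beta)\ge2^{j+3}L/\ell$. By (3), every copy receives at most $1/b$. A popular block thus receives at most $B_j/b=2^{j+1}\le\ell\,n(\beta)/(4L)$. By (2), the popular blocks receive at most $\ell N/4$ together.
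- The *remaining blocks* receive at least $\ell N/2$ together. Each receives at most $\ell\,n(\beta)$, since it gets at most $\ell$ in each round that chooses it.

It follows that the blocks satisfying
$$\frac{2^{j-\ell_p}}{16qs}<n(\beta)<\frac{2^{j+3}L}{\ell_p}\tag{4}$$
have total popularity at least $N/2$.

*Summing over $p$.* The upper ends of the ranges (4) decrease with $p$. By the choice of $a$,
$$\frac{2^{j+3}L}{\ell_{p+1}}\le\frac{2^{j-\ell_p}}{16qs},$$
so the $q$ ranges are pairwise disjoint. The total popularity is therefore at least $qN/2>LN$, which contradicts (2). ∎

*Proof of Theorem 2.* Put $y_p=\ell_p+a$. Then $y_{p+1}\le2a\cdot2^{\ell_p}\le2^{y_p}$. By Lemma 13,
$$\log^*(h/2)\le\log^*y_q\le q-1+\log^*y_1=2L+\log^*(a+1).$$
The left side is at least $\log^*U-O(1)$. Since $a=O(L^2s)$, we have
$$\log^*(a+1)\le\log^*\max(L,s)+O(1)\le L+\log^*s+O(1).$$
Hence $3L\ge\log^*U-\log^*s-O(1)$. By the minimality of $L$, there are a round and an index $j$ for which the first $B_j$ cells cannot be read from fewer than $L$ blocks of size $B_j$. ∎

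*Proof of Corollary 3.* The lower bound follows from Theorem 2 and $L(U,s)\ge1$.

For the upper bound, use Theorem 1 with $\lambda=1$ and with the least $k\ge1$ such that $\log^{(k)}U\le s^{1/4}$. Then $k\le\log^*U$, so $5^k\le\sqrt{s/c}$. The space is $O(s^{3/4}U/\sqrt c)$, which is at most $sU$ for a sufficiently large $c$. For $w=B\ge\sqrt U$, footprints have $O(k)$ blocks. If $k>1$, then $\log^{(k-1)}U>s^{1/4}$, and so $k\le\log^*U-\log^*s+O(1)$. ∎

## 6 Future Work

Our bounds do not match in linear space. For $B\ge\sqrt U$ and indivisible values, the best worst-case footprint of $B$ cells then lies between $\Omega(\log^*U)$ and $O((\log^*U)^2)$. The second factor appears because each tier pays for its own boundary rows.

We have bounded only the time of writes. The depth-first pointer recalculation of CORoBTS [9] might make the rebuilding in Lemma 11 benefit from large blocks, but it would have to be extended to trees whose leaves lie at different depths.

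Finally, the proof of Theorem 2 counts copies of values. We do not know whether the bound holds when the history may be encoded arbitrarily.
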